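\documentclass[conference,a4paper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\begin{document}
\title{A Short Proof of the Rate of Multi-access Coded Caching Schemes From Cross Resolvable Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a resolvable design with $v$ points and $r$ parallel classes of $b_r$ blocks each, in which any $z$ blocks from distinct classes share exactly $\mu_z\geq 1$ points. Katyal, Muralidhar and Rajan showed that such a design gives a multi-access coded caching scheme of rate $\mu_z\binom{b_r}{2}^z\binom{r}{z}/v$ and coding gain $2^z$. Their proof of correctness takes three lemmas and two long chains of set identities. We prove the same theorem, for the same scheme, in a few sentences from the definitions. A subfile that a user lacks determines a second cache in each of the user's parallel classes, and the transmission for the resulting $2z$ caches delivers it by the cancellation argument of Maddah-Ali and Niesen. The proof holds for all demands, includes the case $z=1$, and applies equally to the later scheme in which a user reads $t$ caches from each of $z$ classes.
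\end{abstract}

\section{INTRODUCTION}
\label{sec1}
Coded caching lowers the peak load on a broadcast link by storing parts of files in advance, so that a single coded transmission can later serve several users. It was introduced by Maddah-Ali and Niesen (MaN) in \cite{MaN}. The placement delivery arrays (PDAs) of \cite{YCTC} describe many such schemes, and resolvable designs were used in \cite{TaR} to reduce the number of parts into which a file is split.

Networks in which a user reads several caches were studied in \cite{HKD}. In \cite{KMR}, Katyal, Muralidhar and Rajan defined cross resolvable designs (CRDs) and built from them multi-access schemes in which the users can far outnumber the caches. The same authors allowed more caches per user in \cite{MKR1}. The work in \cite{CWEC} identifies CRDs with orthogonal arrays and constructs other schemes for a wider family of networks. The subject of this paper is the proof of the main theorem of \cite{KMR}.

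\subsection{Multi-access Coded Caching - System Model}
A server holds $N$ files $W_1,\dots,W_N$ of unit size and broadcasts to $K$ users over an error free link. There are $b$ caches, each holding $M$ files' worth of data, and every user reads a fixed set of caches at no cost. The caches are filled in the placement phase, before the demands are known. In the delivery phase every user demands a file, which it must recover from its caches and the broadcast. The \emph{rate} is the size of the broadcast in units of files. The \emph{subpacketization level} is the number of subfiles in a file, and the \emph{coding gain} is the number of users served by one transmission.

\subsection{The Katyal-Muralidhar-Rajan (KMR) Scheme}
In \cite{KMR} the points of a CRD index the subfiles and its blocks index the caches. The main theorem \cite[Theorem 1]{KMR} gives the rate \eqref{eq:rate} below for $N\geq K$ and distinct demands. Counting the transmissions is immediate. The substance of the theorem is that every user can decode, and this is proved in the appendix of \cite{KMR} through two set identities, each derived by removing one parallel class at a time.

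\subsection{The Multi-access MaN Scheme}
In \cite{MKR2} every set of caches of one fixed size is a user, and every set of caches of a second fixed size indexes a separate subfile, stored in exactly those caches. A transmission is indexed by a set $S$ of caches and gives each user $H\subset S$ the subfile indexed by $S\setminus H$. This rule extends that of \cite{MaN}, and it appears for dedicated caches as the disjoint union construction of \cite[Section IV]{SZG}. In \cite{MKR2} the KMR scheme, which has a different placement, is treated as a separate scheme for comparison.

\subsection{Contributions}
The scheme and its rate are due to \cite{KMR}, and the cancellation argument that we use is that of \cite{MaN,MKR2}. What this paper adds is the following.
\begin{itemize}
\item We observe that the KMR delivery follows the rule $H\mapsto S\setminus H$, once a set of caches is allowed to index all the subfiles that its members have in common.
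\item We locate the transmission carrying a missing subfile directly from the blocks through its point. This gives a proof of \cite[Theorem 1]{KMR} with no auxiliary lemma, no induction and no set identity.
\item The proof covers $z=1$, which is \cite[Theorem 2]{KMR}. With one change of parameter it also proves \cite[Theorem 1]{MKR1}.
\end{itemize}

Section \ref{sec2} recalls the designs, and Section \ref{sec3} contains the scheme and the complete proof. Section \ref{sec4} compares the proof with earlier arguments. Section \ref{sec5} treats $t$ caches per class, and Section \ref{sec6} concludes.

\section{CROSS RESOLVABLE DESIGNS}
\label{sec2}
\begin{defn}
A \emph{resolvable design} consists of a set $X$ of $v$ points and $r$ partitions of $X$, called \emph{parallel classes}, each into $b_r$ \emph{blocks} of size $k=v/b_r$. Blocks of different classes are regarded as distinct, so there are $b=rb_r$ blocks.
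\end{defn}

Fix an integer $z$ with $1\leq z\leq r$.

\begin{defn}
A \emph{transversal} is a set made of one block from each of $z$ classes. A \emph{double transversal} is a set made of two blocks from each of $z$ classes.
\end{defn}

\begin{defn}[\cite{KMR}]
If the blocks of every transversal have the same number $\mu_z\geq1$ of common points, we say that the \emph{cross intersection number} $\mu_z$ exists. The design is \emph{cross resolvable} if $\mu_z$ exists for some $z\geq2$.
\end{defn}

Every resolvable design has $\mu_1=k$.

\begin{exmp}
\label{ex1}
The rows and the columns of a $3\times3$ grid,
\begin{align*}
A_1&=\{1,2,3\}, & A_2&=\{4,5,6\}, & A_3&=\{7,8,9\},\\
B_1&=\{1,4,7\}, & B_2&=\{2,5,8\}, & B_3&=\{3,6,9\},
\end{align*}
are the two parallel classes of a CRD with $\mu_2=1$.
\end{exmp}

\section{THE SCHEME AND ITS RATE}
\label{sec3}
Take a resolvable design for which $\mu_z$ exists. The network has one cache for each block, and we identify the two. The users are the $K=\binom{r}{z}b_r^z$ transversals. User $H$ reads the $z$ caches in $H$ and demands the file $W_{d_H}$.

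\subsection{Placement Phase}
Each file $W_i$ is split into $v$ equal subfiles $W_{i,x}$, $x\in X$. Cache $A$ stores $W_{i,x}$ for all $i$ and all $x\in A$, so that $M/N=k/v$.

For a transversal $G$, let $W_{i,G}$ be the list, in an agreed order, of the $\mu_z$ subfiles $W_{i,x}$ with $x\in\bigcap_{A\in G}A$. Thus \emph{every cache in $G$ stores $W_{i,G}$}.

\subsection{Delivery Phase}
For every double transversal $S$ the server sends
\begin{equation}
\label{eq:send}
T_S=\bigoplus_{\text{users }H\subset S} W_{d_H,\,S\setminus H},
\end{equation}
where lists are added entry by entry. A user $H\subset S$ takes one block from each pair of $S$, so $S\setminus H$ is a transversal and the terms are defined.

This is Algorithm 1 of \cite{KMR}. Its two loops choose $S$, its set $\mathcal{X}$ consists of the users $H\subset S$, and its set $f_m$ for the user $m=H$ is $\bigcap_{A\in S\setminus H}A$. Its $\mu_z$ transmissions for $\mathcal{X}$ are the entries of $T_S$. The orders agreed for the lists play no role below and may vary with $S$.

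\begin{thm}[\cite{KMR}]
\label{thm1}
For any resolvable design and any $1\leq z\leq r$ such that $\mu_z$ exists, and for any $N$ and any demands, the scheme above lets every user recover its file, with subpacketization level $v$ and rate
\begin{equation}
\label{eq:rate}
R=\frac{\mu_z\binom{b_r}{2}^z\binom{r}{z}}{v}.
\end{equation}
\end{thm}
\begin{IEEEproof}
There are $\binom{r}{z}\binom{b_r}{2}^z$ double transversals $S$, and each $T_S$ has size $\mu_z/v$, which gives \eqref{eq:rate}.

A user $H\subset S$ can extract its own term from $T_S$. Indeed, any other user $H'\subset S$ omits some cache of $H$, and that cache, being in $S\setminus H'$, stores the term $W_{d_{H'},\,S\setminus H'}$.

Now suppose that user $H$ lacks $W_{d_H,x}$, that is, no block of $H$ contains $x$. In each of the $z$ classes used by $H$, add to $H$ the block that contains $x$. The result is a double transversal $S$, and $W_{d_H,x}$ is an entry of the term $W_{d_H,\,S\setminus H}$ that $H$ extracts from $T_S$.
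\end{IEEEproof}

The value of the coding gain, \cite[Lemma 4]{KMR}, follows as well.

\begin{lem}
\label{lem1}
In the setting of Theorem \ref{thm1}, the coding gain is $2^z$.
\end{lem}
\begin{IEEEproof}
There are $2^z$ users $H\subset S$, and each extracts one subfile from each entry of $T_S$. This subfile is in none of the caches of $H$, since every block of $H$ is disjoint from its partner in $S\setminus H$.
\end{IEEEproof}

\begin{exmp}
In Example \ref{ex1} take $z=2$, and write $d_{ij}$ for the demand of the user $\{A_i,B_j\}$. The user $\{A_1,B_1\}$ lacks the point $6$, which lies in $A_2$ and $B_3$. It therefore takes $S=\{A_1,A_2,B_1,B_3\}$ and reads
\[
T_S=W_{d_{11},6}\oplus W_{d_{13},4}\oplus W_{d_{21},3}\oplus W_{d_{23},1}.
\]
The second term is in cache $B_1$ and the last two are in cache $A_1$, so the user obtains $W_{d_{11},6}$. There are nine double transversals, and $R=1$.
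\end{exmp}

\section{COMPARISON WITH EARLIER PROOFS}
\label{sec4}
\subsection{Comparison with the Proof of the KMR Scheme}
Let $Y_H$ be the union of the blocks of $H$. The first lemma in the appendix of \cite{KMR} proves, for users $H\subset S$, that
\[
\bigcap_{\text{users }H'\subset S,\ H'\neq H}Y_{H'}=\bigcap_{A\in S\setminus H}A,
\]
by rewriting an intersection of $2^z-1$ unions one class at a time. The second lemma deduces that $H$ can cancel the terms of the other users. Cancellation needs only that the right side is contained in the left, and needs this for only one $H'$ at a time. A single cache of $H'$ outside $H$ shows it, so the identity can be dropped.

The third lemma forms the union of $Y_H$ with the $(b_r-1)^z$ intersections delivered to $H$, and shows by a second elimination of classes that it equals $X$. Starting from a missing point names the required transmission at once, so this union is never formed.

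\subsection{Comparison with Product Constructions}
The rate \eqref{eq:rate} can also be assembled from general results. One passes from the CRD to an orthogonal array \cite[Lemma 6]{CWEC} and fixes $z$ classes. One then takes the $z$-fold direct product \cite[Theorem 8]{SCS} of the MaN PDA for $b_r$ users with $M/N=1/b_r$; related products appear in \cite{MiW}. After matching the product with the placement, one converts it into a scheme by \cite[Theorem 1]{YCTC}, and repeats this $\mu_z$ times for each choice of classes. This route needs coordinates on the points, a product theorem and the correctness of PDA delivery. The proof in Section \ref{sec3} needs none of them.

\subsection{Comparison with the Multi-access MaN Scheme}
The theorem of \cite{MKR2} concerns a placement in which different sets $G$ index different subfiles, and its rate differs from \eqref{eq:rate}. Here the lists $W_{i,G}$ overlap when $1\leq z<r$, and a subfile is stored in $r$ caches rather than only in those of $G$. The cancellation argument survives because it asks only that the caches in $G$ store $W_{i,G}$. The overlap does no harm because each user indexes a point by the blocks through it in that user's own classes.

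\section{SCHEMES WITH $t$ CACHES PER CLASS}
\label{sec5}
Keep the design and the placement, and let $1\leq t<b_r$. As in \cite{MKR1}, a user is now a set of $t$ blocks from each of $z$ classes, so that $K=\binom{r}{z}\binom{b_r}{t}^z$. The server sends \eqref{eq:send} for every set $S$ of $t+1$ blocks from each of $z$ classes. For a user $H\subset S$, the set $S\setminus H$ is again a transversal.

\begin{thm}[\cite{MKR1}]
\label{thm2}
If $\mu_z$ exists and $1\leq t<b_r$, then for any $N$ and any demands this scheme lets every user recover its file, with coding gain $(t+1)^z$ and rate
\[
R=\frac{\mu_z\binom{b_r}{t+1}^z\binom{r}{z}}{v}.
\]
\end{thm}
\begin{IEEEproof}
There are $\binom{r}{z}\binom{b_r}{t+1}^z$ sets $S$, and each $T_S$ has size $\mu_z/v$. Each $S$ contains $(t+1)^z$ users, all with $tz$ caches. Of two such users $H\neq H'$, the first therefore has a cache in $S\setminus H'$, so $H$ extracts its own term from $T_S$. This term is new to $H$, since every block of $H$ is disjoint from the block of $S\setminus H$ in the same class. Finally, if no block of $H$ contains $x$, add to $H$ the block through $x$ in each of its $z$ classes. This gives a set $S$ for which $W_{d_H,x}$ is an entry of $W_{d_H,\,S\setminus H}$.
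\end{IEEEproof}

\section{DISCUSSION}
\label{sec6}
The correctness of the KMR scheme rests on two facts: distinct users have distinct sets of caches of equal size, and each parallel class has a block through every point. Cross resolvability serves only to give all the terms of \eqref{eq:send} the same length $\mu_z$. We have not changed the rate of the scheme and make no claim about its optimality.

\begin{thebibliography}{99}
\bibitem{MaN}
M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, pp. 2856--2867, 2014.

\bibitem{YCTC}
Q. Yan, M. Cheng, X. Tang and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 9, pp. 5821--5833, 2017.

\bibitem{TaR}
L. Tang and A. Ramamoorthy, ``Coded caching schemes with reduced subpacketization from linear block codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, pp. 3099--3120, 2018.

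\bibitem{HKD}
J. Hachem, N. Karamchandani and S. N. Diggavi, ``Coded caching for multi-level popularity and access,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 5, pp. 3108--3141, 2017.

\bibitem{KMR}
D. Katyal, P. N. Muralidhar and B. S. Rajan, ``Multi-access coded caching schemes from cross resolvable designs,'' \emph{IEEE Trans. Commun.}, vol. 69, no. 5, pp. 2997--3010, 2021. Statements are numbered as in arXiv:2005.13731.

\bibitem{MKR1}
P. N. Muralidhar, D. Katyal and B. S. Rajan, ``Improved multi-access coded caching schemes from cross resolvable designs,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021, arXiv:2102.01372.

\bibitem{CWEC}
M. Cheng, K. Wan, P. Elia and G. Caire, ``Coded caching schemes for multiaccess topologies via combinatorial design,'' arXiv:2310.20239, 2023.

\bibitem{MKR2}
P. N. Muralidhar, D. Katyal and B. S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2021, arXiv:2101.08723.

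\bibitem{SZG}
C. Shangguan, Y. Zhang and G. Ge, ``Centralized coded caching schemes: A hypergraph theoretical approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 8, pp. 5755--5766, 2018, arXiv:1608.03989.

\bibitem{SCS}
W. Song, K. Cai and L. Shi, ``Some new constructions of coded caching schemes with reduced subpacketization,'' arXiv:1908.06570, 2019.

\bibitem{MiW}
J. Michel and Q. Wang, ``Placement delivery arrays from combinations of strong edge colorings,'' arXiv:1907.03177, 2019.
\end{thebibliography}

\end{document}
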